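# Minimal Separators and the Cost of Conjunctive Queries on Treelike Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which conjunctive queries of bounded arity can be handled on instances of bounded treewidth at a cost linear in the instance and polynomial in the query. For self-join-free queries, we relate this cost to a weighted count of the minimal separators $S$ of the query. For every such query and every treewidth bound $k\ge2$, the least number of states of an alternating two-way tree automaton is polynomially related to $\sum_S k^{|S|}$, up to factors polynomial in $k$ and the query size. For classes of such queries of bounded treewidth, we prove a dichotomy. If $\sum_S 2^{|S|}$ is polynomially bounded, then evaluation and provenance computation have the desired cost for each fixed $k$. Otherwise, monotone provenance circuits, even cyclic ones, need nearly quadratic size on instances of treewidth 2. A second dichotomy, with weight $|S|!$, covers classes of bounded clique number when the dependence on $k$ is at most $2^{\mathrm{poly}(k)}$. These lower bounds are unconditional. Under a non-uniform, infinitely-often form of the Orthogonal Vectors hypothesis, both dichotomies also hold for the running time of evaluation algorithms.

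## 1 Introduction

On a database of bounded treewidth, every Boolean conjunctive query (CQ) can be evaluated in time linear in the data: one translates the query to a tree automaton and runs it on a tree decomposition [12]. The hidden constant can grow exponentially with the query. If the query has bounded treewidth instead, evaluation is polynomial in both inputs, but the exponent on the data grows with the width. One would like to have both guarantees at once.

Amarilli, Bourhis, Monet, and Senellart [4] asked which queries admit efficient combined evaluation on treelike data. They showed that CQs of bounded *simplicial width* translate to small alternating two-way automata, and hence to small cyclic provenance circuits, or *cycluits*. They also showed that bounded query treewidth does not allow an efficient translation. There is a wide gap between this sufficient condition and this counterexample. It is also unclear whether the counterexample reveals a hard problem or only a weakness of automata.

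This paper addresses the resulting question: *Which conjunctive queries can be handled on treelike instances at a cost linear in the data and polynomial in the query, and can other methods handle more queries than automata?*

**Contributions.** We identify the relevant measure of a query: the number of minimal separators of its primal graph, each weighted exponentially in its size. Our upper bounds hold for all CQs of bounded arity, and our lower bounds for the self-join-free ones.

Our first result (Theorem 2) concerns one query at a time. It determines, up to a polynomial, the number of states that an alternating two-way automaton needs to test the query. The upper bound covers queries of unbounded simplicial width, such as long cycles.

Our main results are two dichotomies for query classes. Theorem 3 fixes the instance treewidth $k$ and applies to classes of queries of bounded treewidth. Theorem 4 allows a factor $2^{\mathrm{poly}(k)}$ and only assumes that the queries have bounded clique number. In both settings, with polynomial dependence on the query, either automata give monotone provenance cycluits of linear size, or there are no monotone provenance cycluits of size $|I|^{2-\varepsilon}$. Under a form of the Orthogonal Vectors hypothesis, the same line separates linear from nearly quadratic evaluation time. In these settings, then, the automata method of [4] is complete: it gives linear dependence on the data whenever a truly subquadratic dependence is possible.

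The lower bounds rest on two technical results. The first shows that a large separator weight lets a query pass many bits between two parts of an instance that share very few elements (Theorem 13). This holds even when all separators are small and only their number is large. The second is a nearly quadratic lower bound for monotone cycluits that test set containment against a fixed list (Theorem 11).

**Outline.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the main results. Section 5 treats automata. Section 6 treats provenance and evaluation, and derives the dichotomies from Theorem 13, which we prove last, in Section 7.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2.

**Queries and instances.** Queries are Boolean CQs without constants. *Throughout, all arities lie between 1 and a fixed constant $r$.* The signature is that of the query. A CQ is *self-join-free* if no relation name occurs twice in it. Its size $|Q|\ge2$ is its number of symbols. The size $|I|\ge 1$ of an instance is its number of facts.

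The *primal graph* $G$ of $Q$ has the set $V$ of variables as vertices, two variables being adjacent when they share an atom. We write $m=|V|$. The treewidth and the clique number $\omega$ of $Q$ are those of $G$. The treewidth of an instance is defined in the same way.

**Minimal separators.** For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$. A set $S$ is a *minimal $a$–$b$ separator* if $a$ and $b$ lie in distinct components $A(S)$ and $B(S)$ of $G-S$, and $N(A(S))=N(B(S))=S$. Equivalently, $S$ is inclusion-minimal among the sets separating $a$ from $b$. We write $\Delta(Q)$ for the family of sets that are minimal $a$–$b$ separators for some $a,b$. We write $s_{\max}$ for their largest size, or $0$ if there are none.

**Tree encodings and automata.** We use the definitions of [4]. A *tree encoding of width $k$* is a full binary tree. Each node carries a bag of at most $k+1$ names from a fixed set $\mathcal D_k$ of $2k+2$ names, and at most one fact over these names. Two occurrences of a name denote the same element iff the name occurs on the whole path between them. These trees encode exactly the instances of treewidth at most $k$.

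By *automaton* we mean a stratified alternating two-way tree automaton. It assigns a propositional formula over states to each state and node label. A positive literal $q$ is true at a node if $q$ holds at that node, its parent, or one of its children. A negative literal refers to a state of a lower stratum at the same node. The pairs (state, node) that *hold* are obtained as a least fixpoint, stratum by stratum. The automaton accepts if its initial state holds at the root. It *tests $Q$ for treewidth $k$* if it accepts exactly the width-$k$ encodings of instances that satisfy $Q$.

**Cycluits.** A *monotone cycluit* is a circuit of AND and OR gates whose wires may form cycles. It is evaluated as a least fixpoint: starting from the true inputs, gates are set to true one at a time for as long as this is justified. Evaluation takes linear time [4]. The size of a cycluit is its number of gates and wires. The *provenance* of $Q$ on $I$ is the Boolean function, with one variable per fact, that tells which subinstances of $I$ satisfy $Q$.

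**Orthogonal Vectors.** The problem OV asks, given two lists of $n$ subsets of $[d]$, whether some set of the first list is disjoint from some set of the second. Only our lower bounds on running time use the following assumption.

> **Hypothesis OVH\*.** For every $\varepsilon>0$ there is $c\ge1$ such that no deterministic word-RAM algorithm, even with $n$ bits of advice depending only on $n$, solves OV with $d=\lceil c\log n\rceil$ in time $n^{2-\varepsilon}$ for infinitely many $n$.

This is stronger than the usual OV hypothesis, which concerns algorithms without advice that work for all $n$. We use this form because an arbitrary query class may be undecidable and may contain queries of very few sizes.

## 3 Existing Approaches

**Tractable queries.** Acyclic CQs can be evaluated in time $O(|Q|\cdot|I|)$ on all instances [24]. Among restrictions on the primal graph, bounded treewidth is the boundary of polynomial-time evaluation on all instances, assuming $\mathrm{FPT}\ne\mathrm W[1]$ [16]. Theorem 3 refines the tractable side of that boundary for treelike data.

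On treelike instances, bilinear bounds are known for a fragment of clique-guarded fixpoint logic [7], for Datalog programs that refer to the decomposition [15], and for clique-frontier-guarded Datalog [4]. Small two-way automata are also known for some acyclic conjunctions of path queries [5]. All of these results give sufficient conditions. The negative result of [4] excludes an exponential-time translation of treewidth-2 CQs to automata of polynomial size. It does not bound the size of automata that are hard to construct, nor the cost of evaluation or provenance.

**Minimal separators.** Our upper bound adapts the dynamic programming over potential maximal cliques of Bouchitté and Todinca [9, 10]. Fomin, Todinca, and Villanger [14] combined this technique with logic, applying it to the input graph. We apply it to the query. Fomin, Heggernes, and Kratsch [13] exploited the treewidth of the target of a homomorphism, with a running time exponential in the source.

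**Lower bounds.** Reductions from OV across a small separator were used for distance problems by Abboud, Vassilevska Williams, and Wang [1]. There, the separator of the input has one vertex per coordinate. In our reduction it can have just two elements, and the query must carry the coordinates.

The OV hypothesis was traditionally derived from the Strong Exponential Time Hypothesis [23]. However, the 3SUM and APSP hypotheses were recently refuted [2], and a refutation of the Exponential Time Hypothesis has been announced [21]. We use none of these assumptions. To our knowledge the OV hypothesis is still open, but these developments make unconditional bounds more valuable. Choudhury, Limaye, Sreenivasaiah, and Srinivasan [11] proved nearly quadratic lower bounds for OV in the model of monotone circuits, with both lists as inputs. We need a bound that allows cycles and holds when one list is fixed, and we prove one directly.

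## 4 Separator Weight and Tractability

**Definition 1.** The *separator weights* of a CQ $Q$ are
$$\mathrm{sep}_k(Q)=1+\sum_{S\in\Delta(Q)}k^{|S|}\qquad\text{and}\qquad \mathrm{sep}_!(Q)=1+\sum_{S\in\Delta(Q)}|S|!\,.$$

The first weight measures the number of states of automata.

**Theorem 2.** *Let $Q$ be a CQ with $m$ variables and let $k\ge2$.*

1. *Some negation-free automaton with at most $|Q|\cdot\big(\mathrm{sep}_k(Q)^3+(2k+2)^r\big)$ states tests $Q$ for treewidth $k$.*
2. *If $Q$ is self-join-free and an automaton with $q$ states tests $Q$ for treewidth $k$, then $q\log(q+1)=\Omega(\mathrm{sep}_k(Q)/m^3)$.*

Our first dichotomy fixes the treewidth of instances. The degrees of the polynomials may depend on it.

**Theorem 3.** *Let $\mathcal Q$ be a class of self-join-free CQs of bounded treewidth. The following are equivalent, where $Q$ ranges over $\mathcal Q$.*

1. *$\mathrm{sep}_2(Q)\le|Q|^{O(1)}$.*
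2. *For each fixed $k\ge2$, $Q$ is tested for treewidth $k$ by an automaton with $|Q|^{O(1)}$ states.*
3. *For each fixed $k\ge2$, the provenance of $Q$ on instances $I$ of treewidth at most $k$ has monotone cycluits of size $|Q|^{O(1)}\cdot|I|$.*
4. *For some $\varepsilon>0$, the provenance of $Q$ on instances $I$ of treewidth at most 2 has monotone cycluits of size $|Q|^{O(1)}\cdot|I|^{2-\varepsilon}$.*

*If these conditions hold, then for each fixed $k$ we can build the cycluit and decide $I\models Q$ in time $|Q|^{O(1)}\cdot|I|$. If they fail and OVH\* holds, then for no $\varepsilon>0$ can $I\models Q$ be decided in time $|Q|^{O(1)}\cdot|I|^{2-\varepsilon}$ on instances of treewidth at most 2.*

Our second dichotomy takes the instance treewidth as a parameter. It assumes no bound on the treewidth of queries.

**Theorem 4.** *Let $\mathcal Q$ be a class of self-join-free CQs of bounded clique number. The following are equivalent, where $Q$ ranges over $\mathcal Q$, $I$ over all instances, and $k$ is the treewidth of $I$.*

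1. *$\mathrm{sep}_!(Q)\le|Q|^{O(1)}$.*
2. *The provenance of $Q$ on $I$ has monotone cycluits of size $2^{O(k)}\cdot|Q|^{O(1)}\cdot|I|$.*
3. *For some $\varepsilon>0$, it has monotone cycluits of size $2^{k^{O(1)}}\cdot|Q|^{O(1)}\cdot|I|^{2-\varepsilon}$.*

*If these conditions hold, then we can build the cycluit and decide $I\models Q$ within the bound of (2). If they fail and OVH\* holds, then $I\models Q$ cannot be decided within a bound of the form (3).*

**Example 5.** Bounded simplicial width means that $G$ has a tree decomposition of bounded width in which adjacent bags intersect in cliques. Two non-adjacent vertices of a minimal separator lie on an induced cycle, so no clique separates them. Hence each minimal separator lies in a bag, and both weights are $O(|Q|)$ for fixed $k$. A cycle has unbounded simplicial width, but only $O(m^2)$ minimal separators, all of size 2. Cycles are therefore tractable too.

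Now join two variables by $t\ge2$ internally disjoint paths with $\ell$ inner vertices each, using a distinct binary relation for each edge. This query has treewidth 2 and at least $\ell^t$ minimal separators of size $t$. A class of such queries satisfies condition (1) of either theorem iff $t$ is bounded. For $\ell=1$, the obstacle is one large separator. If $t$ grows very slowly with $\ell$, all separators are tiny and the obstacle is their number.

**Self-joins and fixed signatures.** The upper bounds above do not use self-join-freeness. They therefore apply to the fixed signatures of [4].

The lower bounds can be moved to a fixed signature of arity two. Number the relations of $Q$ as $P_1,P_2,\dots$, and replace each atom or fact $P_i(v_1,\dots,v_{r'})$ by
$$F_1(z_0,v_1),\dots,F_{r'}(z_0,v_{r'}),\ \mathrm{Next}(z_0,z_1),\dots,\mathrm{Next}(z_{i-1},z_i),\ \mathrm{End}(z_i),$$
with fresh $z_0,\dots,z_i$. This preserves satisfaction and multiplies sizes by $O(|Q|)$. It raises a treewidth bound $k\ge2$ by at most one, and not at all if $r=2$. Applying it to the instances in our proofs gives the same lower bounds for the transformed queries, with this change in treewidth.

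In particular, Example 5 with $\ell=1$ yields treewidth-2 CQs of size $O(t^2)$ over a fixed signature whose automata need $2^{\Omega(t)}$ states, already for treewidth 2. This strengthens the negative result of [4] to a bound on size.

## 5 Translation to Automata

### 5.1 Upper Bound

A *minimal triangulation* of $G$ is an inclusion-minimal chordal supergraph of $G$ on $V$. A *potential maximal clique* (PMC) is a maximal clique of some minimal triangulation. We use the following results, applied componentwise if $G$ is disconnected.

**Theorem 6** (Bouchitté and Todinca [9, 10]). *Let $\Omega$ be a PMC. For each component $C$ of $G-\Omega$, the set $N(C)$ is a minimal separator. Any two non-adjacent vertices of $\Omega$ lie together in some such $N(C)$. All PMCs can be listed in time polynomial in $m$ and $|\Delta(Q)|$.*

The next lemma is also known from this theory. We include a proof for completeness.

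**Lemma 7.** *(a) Every PMC has at most $\max(\omega,2s_{\max})$ vertices. In particular, $G$ has treewidth less than this number.*

*(b) Let $H$ be a minimal triangulation, $\Omega$ a maximal clique of $H$, and $C$ a component of $G-\Omega$. Then $H$ has a maximal clique $\Omega'$ with $N(C)\subsetneq\Omega'\subseteq C\cup N(C)$.*

*Proof.* (a) Suppose that $\Omega$ is not a clique of $G$. Take an inclusion-minimal family $\mathcal C$ of components of $G-\Omega$ whose neighborhoods cover all non-adjacent pairs of $\Omega$. Pick $C\in\mathcal C$ and a non-adjacent pair $u,v$ that only $C$ covers. Let $X$ consist of $u$ and the members of $\mathcal C\setminus\{C\}$ adjacent to $u$. Define $Y$ likewise for $v$.

The sets $X$ and $Y$ are connected, disjoint, and non-adjacent, and each vertex of $\Omega\setminus N(C)$ has a neighbor in both. An inclusion-minimal subset of $V\setminus(X\cup Y)$ separating $X$ from $Y$ is a minimal separator, and it contains $\Omega\setminus N(C)$. Thus $|\Omega|\le2s_{\max}$.

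(b) The set $S=N(C)$ is a clique of $H$. Gluing $H[C\cup S]$ and $H-C$ along $S$ gives a chordal graph between $G$ and $H$, which must be $H$. So $S$ is also the neighborhood of $C$ in $H$.

Represent $H$ as an intersection graph of subtrees of a tree. The union of the subtrees of $C$ is a subtree that meets all subtrees of $S$. By the Helly property, some $v\in C$ is adjacent in $H$ to all of $S$. Any maximal clique containing $S\cup\{v\}$ will do. ∎

*Proof of Theorem 2(1).* A *block* is either $V$ or a component of $G-\Omega$ for a PMC $\Omega$. There are two kinds of states:

- $[C,\nu]$ for a block $C$ and a map $\nu:N(C)\to\mathcal D_k$;
- $[\alpha,\nu]$ for an atom $\alpha$ and a map $\nu$ from its variables to $\mathcal D_k$.

The initial state is $[V,\emptyset]$. Each minimal separator is the neighborhood of at most $m$ blocks other than $V$, and $2k+2\le k^3$. This gives the bound on the number of states.

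At a node whose bag does not contain the range of $\nu$, the transition is false. Otherwise, the transition of $[\alpha,\nu]$ is true if the node carries the fact $\nu(\alpha)$, and is $[\alpha,\nu]$ if it does not. The transition of $[C,\nu]$ is
$$[C,\nu]\ \vee\ \bigvee_{\Omega,\nu'}\Big(\bigwedge_{\alpha}[\alpha,\nu'|_{\alpha}]\wedge\bigwedge_{C'}[C',\nu'|_{N(C')}]\Big).$$
Here $\Omega$ ranges over the PMCs with $N(C)\subsetneq\Omega\subseteq C\cup N(C)$, and $\nu'$ over the maps from $\Omega$ to the current bag that extend $\nu$. Further, $\alpha$ ranges over the atoms with all variables in $\Omega$, and $C'$ over the components of $G[C\setminus\Omega]$. These are components of $G-\Omega$, hence blocks.

*Soundness.* A state can hold only where all its names are present, so names keep their meaning when a literal is evaluated at a neighboring node. Thus $[\alpha,\nu]$ holds only if the decoded fact is in the instance. By induction on derivations, if $[C,\nu]$ holds, then the decoding of $\nu$ extends to $C\cup N(C)$ so as to satisfy all atoms with a variable in $C$. Indeed, each such atom lies within $\Omega$ or meets some $C'$, and the sets $C'$ are disjoint. For $C=V$ this gives $I\models Q$.

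*Completeness.* Let $h$ be a homomorphism from $Q$ to $I$. Associate with each variable $v$ the subtree of nodes containing $h(v)$. The intersection graph of these subtrees is chordal and contains $G$, so it contains a minimal triangulation $H$. By the Helly property, $h$ maps each clique of $H$ into one bag.

Let $C$ be $V$, or a component of $G-\Omega$ for a maximal clique $\Omega$ of $H$. We show by induction on $|C|$ that $[C,\nu]$ holds at each node containing $h(N(C))$, where $\nu$ gives the names of these images. Choose $\Omega'$ by Lemma 7(b), or take any maximal clique of $H$ if $C=V$. The automaton walks to a node containing $h(\Omega')$. All nodes on the way contain $h(N(C))$, under the same names. It then chooses $\Omega'$ and the names given by $h$. The block states hold by induction, and each atom state walks to the node of its fact. ∎

### 5.2 Lower Bound

All our hard instances have the following form. A *hub system* for $Q$ has a domain made of $k$ *hubs* $1,\dots,k$ and some *private elements*. It has constraints on single variables and on pairs of adjacent variables. These always include the constraint that adjacent variables do not take two distinct private elements. A *solution* is an assignment of $V$ that satisfies all constraints.

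The *instance* of the system contains the fact $g(\alpha)$ for each atom $\alpha$ and each assignment $g$ of the variables of $\alpha$ that satisfies the constraints among them.

**Lemma 8.** *If $Q$ is self-join-free, the instance of a hub system satisfies $Q$ iff the system has a solution. With $n$ private elements, it has at most $|Q|(k+1)^r(n+1)$ facts and treewidth at most $k$.*

*Proof.* Each relation name determines its atom, and every vertex and edge of $G$ lies in an atom. So homomorphisms are exactly solutions. Each fact has at most one private element. This bounds the number of facts, and gives a decomposition in which each bag consists of the hubs and at most one private element. ∎

*Proof of Theorem 2(2).* We may assume $\Delta(Q)\ne\emptyset$. Consider the pairs $(S,\lambda)$ with $S\in\Delta(Q)$ and $\lambda:S\to[k]$. By pigeonhole, there are $a,b$ and a set $\mathcal U$ of at least $(\mathrm{sep}_k(Q)-1)/m^3$ such pairs in which every $S$ is a minimal $a$–$b$ separator and all sets $A(S)$ have the same size.

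Given $\mathcal X,\mathcal Y\subseteq\mathcal U$, create private elements $\mathsf a_{S,\lambda}$ for $(S,\lambda)\in\mathcal X$ and $\mathsf b_{S,\lambda}$ for $(S,\lambda)\in\mathcal Y$. Impose the following constraints.

- The variable $a$ takes an $\mathsf a$-element.
- Only variables of $A(S)$ can take $\mathsf a_{S,\lambda}$. If one does, then its neighbors in $A(S)$ take $\mathsf a_{S,\lambda}$, and each of its neighbors $v\in S$ takes $\lambda(v)$.
- The same holds for $b$, $B(S)$, and $\mathsf b_{S,\lambda}$.

Suppose that a solution sends $a$ to $\mathsf a_{S,\lambda}$ and $b$ to $\mathsf b_{S',\lambda'}$. By connectivity, it sends $A(S)$ to a private element, and agrees with $\lambda$ on $S$ and with $\lambda'$ on $S'$. So $A(S)$ avoids $S'$, whence $A(S)\subseteq A(S')$. The sizes are equal, so $S=S'$ and $\lambda=\lambda'$. Conversely, a pair in $\mathcal X\cap\mathcal Y$ gives a solution, with the remaining components of $G-S$ sent to hub 1. Hence $Q$ holds iff $\mathcal X\cap\mathcal Y\neq\emptyset$.

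Encode the instance with the hubs, under fixed names, in every bag. Put the facts containing a $\mathsf b$-element in the right subtree of the root, and all other facts in the left subtree. Alice, who knows $\mathcal X$, can build the root and the left subtree. Bob, who knows $\mathcal Y$, can build the right subtree.

They now simulate the automaton, stratum by stratum. In turn, each derives all pairs that can be derived on their side, and announces the newly derived states at their end of the edge between the two sides. A stratum ends when neither has anything new to announce. Each state is announced at most twice and there are at most $q$ strata, so they exchange $O(q\log(q+1))$ bits. Set disjointness on $\mathcal U$ requires $|\mathcal U|$ bits of deterministic communication [20]. ∎

This argument uses only the locality of transitions. It therefore also covers automata that distinguish directions in the tree.

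## 6 Provenance Cycluits

**Building cycluits.** As in [4], we obtain a cycluit as the product of an automaton and an encoding.

**Proposition 9.** *Given a CQ $Q$ and an instance $I$ of treewidth at most $k$, we can build a monotone provenance cycluit and decide $I\models Q$ in time*
$$2^{O(k)}\cdot(|Q|+|\Delta(Q)|)^{O(1)}\cdot(4k+4)^{\max(\omega,2s_{\max})}\cdot|I|.$$

*Proof.* Compute a tree decomposition of width at most $2k+1$ in time $2^{O(k)}|I|$ [19]. Turn it into an encoding, which uses $4k+4$ names, with each fact at exactly one node. List the PMCs using Theorem 6.

For each node and each state of the automaton of Section 5.1, create a gate that computes the transition formula. A literal becomes the OR of the gates of its state at the node and its neighbors. Where the transition of an atom state is true, use instead the input gate of the fact at that node. Erasing facts from an encoding gives an encoding of the corresponding subinstance, so this cycluit computes the provenance. Lemma 7(a) bounds its size. To decide $I\models Q$, evaluate it with all inputs true. ∎

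**A hard function.** Our lower bounds go through the following function.

**Definition 10.** For $x_1,\dots,x_n\subseteq[d]$, the *containment function* takes $n$ sets $z_1,\dots,z_n\subseteq[d]$, given as $nd$ bits, and returns
$$F(z_1,\dots,z_n)=\bigvee_{i,j\in[n]}[x_i\subseteq z_j].$$

**Theorem 11.** *For every $\varepsilon\in(0,1)$ there is $c\ge1$ such that, for all large $n$ and $d=\lceil c\log n\rceil$, some containment function has no monotone cycluit of size at most $n^{2-\varepsilon}$.*

The proof shows that a small cycluit would spend few gates on some $z_j$, and that these gates would describe the random sets $x_i$ too concisely. Its first step follows the idea of Razborov's approximation method [22].

*Proof.* Let $\tau=n^{-\varepsilon/3}$, $L=\lceil9/\varepsilon\rceil$, and $c=2^{L+4}$. We write $\Pr$ for probability under uniformly random input bits. Let $\mu$ be the distribution of the intersection of $L$ independent uniform subsets of $[d]$. A monotone function $g$ that accepts the intersection accepts all $L$ sets. This gives the standard inequality (see [8])
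$$\mu(g=1)\le\Pr[g=1]^L.\tag{1}$$

We work with gates of fan-in two and the constants 0 and 1. This changes sizes by a constant factor. Draw $x_1,\dots,x_n$ independently from $\mu$. With probability $1-o(1)$, both of the following hold.

- (A) Each $x_i$ has at least $8\log n$ elements. This follows from the Chernoff bound, since the mean is at least $16\log n$.
- (B) No monotone cycluit $D$ with $d$ inputs, at most $n/(4\log n)$ gates, and $\mu(D=1)\le1/2$ accepts all $x_i$. Indeed, there are at most $n^{2}2^{n/2}$ such cycluits, and each accepts all $x_i$ with probability at most $2^{-n}$.

Fix such sets. By (A), $\Pr[F=1]\le1/4$. Suppose that $F$ has a cycluit with $M=O(n^{2-\varepsilon})$ gates.

*Step 1: Removing almost constant gates.* While some gate $g$ other than the constant 1 has $\Pr[g=0]\le1/(4M)$, replace it by the constant 1. A replacement can only increase values, and it changes no value on inputs where $g$ was already true. The resulting cycluit $C$ therefore accepts everything that $F$ accepts, and $\Pr[C=1]\le1/2$. In particular, its output gate is not the constant 1.

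Let $p_j(g)$ be the probability that gate $g$ of $C$ is true when $z_j$ is uniform and all other sets are empty. By monotonicity and independence, $\Pr[g=0]\le\prod_j(1-p_j(g))$. So each gate other than the constant 1 satisfies
$$\sum_{j}p_j(g)\le\ln(4M).\tag{2}$$

*Step 2: Choosing one set.* By (2), the output gate has $p_j<\tau$ for at least $n/2$ indices $j$. Again by (2), each non-constant gate has $p_j\ge\tau^2$ for at most $\ln(4M)/\tau^2$ indices. We can thus fix $j$ such that the output has $p_j<\tau$, and the number of non-constant gates with $p_j\ge\tau^2$ is at most
$$\frac{2M\ln(4M)}{n\tau^2}=O(n^{1-\varepsilon/3}\log n).\tag{3}$$

From now on, all sets other than $z_j$ are empty. Call a gate *heavy* if $p_j\ge\tau$, and *light* otherwise. A *border gate* is a light AND gate with two heavy inputs. Monotone events are positively correlated under the uniform distribution [17], so border gates have $p_j\ge\tau^2$. Hence (3) bounds the number of non-constant heavy gates and border gates.

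*Step 3: Compression.* Build a cycluit $D$ as follows. Copy the heavy gates, replacing each wire from a light gate by a wire from the constant 0. Add a copy of each border gate, reading the copies of its two inputs. Output the OR of these copies. For large $n$, $D$ has at most $n/(4\log n)$ gates.

By monotonicity, the copy of a border gate is true only when the original is. So (1) gives $\mu(D=1)\le M\tau^L\le M/n^3\le1/2$.

Finally, evaluate $C$ on $z_j=x_i$. The output is light and becomes true, so there is a first light gate $g$ to become true. It is not a constant or an input, since the constant 1 and the bits of $z_j$ are heavy. It is not an OR gate, since an OR gate with a heavy input is heavy. So $g$ is a border gate, and its inputs became true through heavy gates only. Hence $D$ accepts $x_i$. This holds for every $i$, contradicting (B). ∎

**Coding sets by separators.** To embed the containment function in a query, we represent each set by a separator whose variables are labeled by hubs. We must also prevent variables outside the separator from using the hubs. We do this by making each variable point to a fixed neighbor.

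**Definition 12.** Fix variables $a,b$. A *pointer function* $p$ maps each non-isolated variable to one of its neighbors. A minimal $a$–$b$ separator $S$ is *anchored* if $p(v)\in A(S)$ for all $v\in S$.

A *$(d,k,R)$-code* for $Q$ consists of $a,b,p$ and maps $\varphi_1,\dots,\varphi_R:V\times[k]\to2^{[d]}$ such that each $x\subseteq[d]$ has a *codeword*. A codeword is a triple $(\rho,S,\lambda)$ with $\rho\in[R]$, $S$ anchored, $\lambda:S\to[k]$, and
$$x=\bigcup_{v\in S}\varphi_\rho(v,\lambda(v)).$$

We prove the following result in Section 7.

**Theorem 13.** *Let $\mathcal Q$ be a class of CQs. Assume one of the following.*

- *(a) $\mathcal Q$ has bounded treewidth, $\mathrm{sep}_2$ is not polynomially bounded on $\mathcal Q$, and $k(Q)=2$.*
- *(b) $\mathcal Q$ has bounded clique number, $\mathrm{sep}_!$ is not polynomially bounded on $\mathcal Q$, and $k(Q)=\lfloor(\log|Q|)^\eta\rfloor$ for a constant $\eta\in(0,1]$.*

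*Then there is $\gamma$ such that, for every $K$, there are arbitrarily large $Q\in\mathcal Q$ with a $(d,k(Q),R)$-code satisfying $K\log|Q|\le d\le|Q|^\gamma$ and $R\le|Q|^\gamma$. Given $|Q|^\gamma$ bits of advice, a codeword for any $x\subseteq[d]$ can be computed in time $|Q|^\gamma$.*

**Lemma 14.** *Let $Q$ be self-join-free with a $(d,k,R)$-code, and let $x_1,\dots,x_n\subseteq[d]$. There are at most $R$ instances $I_\rho$ of treewidth at most $k$, each with at most $|Q|(k+1)^r(2n+1)$ facts, and subinstances $I_\rho(z)$ for each $z=(z_1,\dots,z_n)$, such that:*

- *the presence of each fact in $I_\rho(z)$ is a conjunction of at most $d$ bits of $z$;*
- *$F(z)=1$ iff $I_\rho(z)\models Q$ for some $\rho$.*

*Proof.* Choose a codeword $(\rho_i,S_i,\lambda_i)$ for each $x_i$. Fix a value $\rho$ that occurs among the $\rho_i$. We define a hub system with private elements $\mathsf a_i$ for $\rho_i=\rho$, and $\mathsf b_j$ for $j\in[n]$. Its constraints are the following.

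1. The variable $a$ takes an $\mathsf a$-element and $b$ takes a $\mathsf b$-element.
2. Only variables of $A(S_i)$ can take $\mathsf a_i$. If one does, then its neighbors in $A(S_i)$ take $\mathsf a_i$, and each of its neighbors $v\in S_i$ takes $\lambda_i(v)$.
3. If a non-isolated variable $v$ takes a hub, then $p(v)$ takes an $\mathsf a$-element.
4. If $v$ takes a hub $e$ and a neighbor of $v$ takes $\mathsf b_j$, then $\varphi_\rho(v,e)\subseteq z_j$.

Let $I_\rho(z)$ be the instance of this system, and let $I_\rho$ be the instance obtained without constraint 4. Each fact has at most one $\mathsf b$-element, which gives the first claim. The size and treewidth bounds come from Lemma 8.

If $x_i\subseteq z_j$ with $\rho_i=\rho$, send $A(S_i)$ to $\mathsf a_i$, use $\lambda_i$ on $S_i$, and send all other variables to $\mathsf b_j$. This is a solution, because $S_i$ is anchored.

Conversely, take a solution that sends $a$ to $\mathsf a_i$ and $b$ to $\mathsf b_j$. By constraint 2, if any variable takes $\mathsf a_{i'}$, then all of $A(S_{i'})$ does, including $a$. So the variables taking $\mathsf a$-elements are exactly those of $A(S_i)$, and $S_i$ is assigned by $\lambda_i$. By constraints 1 and 3, no variable of $B(S_i)$ takes a hub. As $B(S_i)$ is connected, all its variables take $\mathsf b_j$. Each $v\in S_i$ has a neighbor in $B(S_i)$, so constraint 4 gives $x_i\subseteq z_j$. ∎

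**Proving Theorems 3 and 4.** We first prove the upper bounds. In Theorem 3, conditions (1) and (2) are equivalent by Theorem 2, since $\mathrm{sep}_k\le\mathrm{sep}_2^{\lceil\log k\rceil}$. Under (1), both $|\Delta(Q)|$ and $2^{s_{\max}}$ are polynomial, and $\omega$ is bounded. Proposition 9 then gives (3) and the algorithm. In Theorem 4, the same proposition applies, with the inequality $(4k+4)^s\le s!\cdot\exp(4k+4)$. In both theorems, the linear bound implies the subquadratic one.

For the lower bounds, suppose that (1) fails. Suppose also that there are cycluits of size $O(2^{k^\beta}|Q|^\beta|I|^{2-\varepsilon})$, where $\beta\ge1$ and $\varepsilon\in(0,1)$. For Theorem 3 we need this only for $k\le2$. Apply Theorem 13, with $\eta=1/\beta$ in case (b), so that $2^{k(Q)^\beta}=O(|Q|)$.

For each query that it provides, take the provenance cycluits of the instances $I_\rho$ of Lemma 14. Feed them the conjunctions of that lemma, and take the OR of their outputs. Every containment function on $n$ subsets of $[d]$ then has a monotone cycluit of size at most
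$$|Q|^{\gamma'}n^{2-\varepsilon},\tag{4}$$
where $\gamma'$ does not depend on $K$ or $n$. The same holds in any smaller dimension, by fixing the unused bits to 0.

Let $c$ be the constant of Theorem 11 for $\varepsilon/2$. Put $E=\lceil2\gamma'/\varepsilon\rceil$, $K=2cE$, and $n=|Q|^E$. Then $d\ge\lceil c\log n\rceil$, and (4) is at most $n^{2-\varepsilon/2}$. Since $Q$ can be arbitrarily large, this contradicts Theorem 11.

Now suppose instead that an evaluation algorithm runs within the same bound. Given an OV input, let the $x_i$ be the first list, and let the $z_j$ be the complements of the sets in the second list. Then $F(z)$ is the answer. Take as advice the query, its code, and the advice of Theorem 13. Compute the $n$ codewords, build the instances $I_\rho(z)$, and run the algorithm on each.

For a suitable $\gamma'$, the time is bounded by (4) and the advice by $|Q|^{\gamma'}$. Choose $K$ and $n$ as above, with $c$ now given by OVH\* for $\varepsilon/2$. We solve OV in time $n^{2-\varepsilon/2}$ for infinitely many $n$, with at most $n$ bits of advice. This contradicts OVH\*. ∎

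## 7 Proof of the Coding Theorem

One large separator gives a code directly, through its labels. The difficult case is that of many small separators. A variable may belong to many of them, with different neighbors on the side of $a$, yet it has only one pointer. We first show that a random pointer function anchors each separator with sufficient probability (Sections 7.1 and 7.2). We then turn many anchored separators into a code (Section 7.3).

### 7.1 Queries of Bounded Treewidth

We use a theorem of Baswana, Choudhary, and Roditty [6]. For every digraph, source $a$, and $f\ge1$, some spanning subgraph of in-degree at most $2^f$ preserves reachability from $a$ under the deletion of any set of at most $f$ edges.

Orient the edges of $G$ both ways, and split each vertex into an edge, so that vertex deletions become edge deletions. We obtain, for each $v\ne a$, a set $N_f(v)$ of at most $2^f$ neighbors of $v$ with the following property:

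> If $|X|\le f$ and $G-X$ has a path from $a$ to $v$, then it has such a path whose last vertex before $v$ is in $N_f(v)$.

**Lemma 15.** *Let $G$ have treewidth $w$, and fix $a,b$. There is a random pointer function that anchors each minimal $a$–$b$ separator $S$ with probability at least $2^{-16(w+1)^2|S|}$.*

*Proof.* Independently for each $v$, choose $f\ge1$ with probability $2^{-f}$. Then choose $p(v)$ uniformly in $N_f(v)$, or arbitrarily if this set is empty or $v=a$.

Fix $S$ of size $s\ge1$, and let $A=A(S)$. In a rooted binary tree decomposition of width $w$, mark one node containing each vertex of $S$. Close the set of marked nodes under lowest common ancestors. At most $2s$ nodes are marked. Call two marked nodes *consecutive* if no other marked node lies between them. Each marked node is consecutive to at most three others.

Let $Z\supseteq S$ be the union of the marked bags. For $v\in S$, let $Z_v$ be the union of the marked bags that contain $v$ or are consecutive to one that does. Then
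$$\sum_{v\in S}|Z_v|\le 4(w+1)\cdot2s(w+1)=8(w+1)^2s.$$

If a path from $v$ to $z\in Z$ has no inner vertex in $Z$, then $z\in Z_v$. To see this, note that the nodes whose bags meet the path form a subtree. Each marked node of this subtree contains $v$ or $z$, and both kinds occur. So two nodes of the two kinds are equal or consecutive.

Put $X_v=Z_v\setminus(A\cup\{v\})$. The graph $G-X_v$ contains a path from $a$ to $v$, through $A$. We claim that every path from $a$ to $v$ in $G-X_v$ enters $v$ from $A$. Otherwise, follow it backwards from $v$. It meets $S\setminus\{v\}$ before it meets $A$. Its first vertex in $Z\setminus\{v\}$ is therefore outside $A$. That vertex is in $Z_v$, hence in $X_v$, which is a contradiction.

So $N_f(v)$ meets $A$ for $f=|Z_v|$, and $\Pr[p(v)\in A]\ge4^{-|Z_v|}$. Multiplying over $v\in S$ gives the bound. ∎

### 7.2 Arbitrary Queries

Without a treewidth bound, we use correlated choices. The induction needs a more general object than a pointer function. A *selector* $\pi$ chooses an element $\pi(U)\in U$ for each nonempty vertex set $U$. The way in which we localize a separator along a chain is similar in spirit to flow-augmentation [18].

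**Lemma 16.** *Let $m\ge2$, $\Lambda=6(\lfloor\log m\rfloor+2)$, and $\theta_s=\Lambda^{1-2s}(s!)^{-7}$. For every graph $G$ with at most $m$ vertices, all vertices $a,b$, and every $s\ge1$, there is a random selector $\pi$ with the following property. For every minimal $a$–$b$ separator $S$ of size $s$ and all sets $U_1,\dots,U_q$ that meet $A(S)$,*
$$\Pr[\pi(U_1),\dots,\pi(U_q)\in A(S)]\ge\theta_s\,s^{-q}.$$

*Proof.* We use induction on $s$, and call the displayed event *success*. In this proof, a separator of $G$ means a minimal $a$–$b$ separator of size $s$. If there is none, any selector will do.

Order separators by inclusion of the sets $A(S)$. If $S$ and $W$ are incomparable, then $S$ meets both $A(W)$ and $B(W)$. Indeed, if $S$ avoids $A(W)$, then $A(W)\subseteq A(S)$. If $S$ avoids $B(W)$, then $B(W)\subseteq B(S)$, so $W$ avoids $A(S)$ and $A(S)\subseteq A(W)$. In particular, incomparable separators exist only when $s\ge2$.

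*Step 1: Splitting along a known separator.* Fix a separator $W$. We build a random selector $\pi_W$ that succeeds with probability at least $(\Lambda/6)\theta_ss^{-q}$ for every $S$ incomparable with $W$. For $s=1$ there is nothing to prove, so let $s\ge2$.

Choose a tree $T_A$ in $G$ whose leaves are exactly $W$ and whose inner vertices lie in $A(W)$. Choose $T_B$ likewise with $B(W)$. Let $Y$ consist of $W$ and the vertices of degree at least 3 in either tree, so that $|Y|\le3s$. The leaves and branching vertices cut each tree into at most $2s$ paths, which we call *segments*. With probability $1/2$ each, we use one of the following two constructions.

*First construction, for the case where $S$ meets $Y$.* Choose $v\in Y\setminus\{a,b\}$ uniformly. Apply the selector for $G-v$ and $s-1$ to $U\setminus\{v\}$, or return $v$ if this set is empty. If $v\in S$, then $S\setminus\{v\}$ is a minimal $a$–$b$ separator of $G-v$ with the same component of $a$. So we succeed with probability at least
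$$\frac{\theta_{s-1}\,s^{-q}}{6s}\ge\frac\Lambda6\,\theta_ss^{-q}.$$

*Second construction, for the case where $S$ avoids $Y$.* Put $V_1=A(W)$ and $V_2=V\setminus(V_1\cup W)$. Both numbers $s_i=|S\cap V_i|$ are positive, and they sum to $s$. Guess $s_1$ uniformly in $[s-1]$.

Color each vertex outside $S$ according to whether it lies in $A(S)$, in $B(S)$, or in neither. We next guess the colors on $W$. Let $t=\min(s_1,s_2)$. Let $T=T_A$ if $s_1\le s_2$, and $T=T_B$ otherwise. The set $S$ meets at most $t$ segments of $T$, and only in inner vertices. Removing the edges and inner vertices of these segments leaves at most $t+1$ components, each of one color. So the coloring of $W$ is given by one of at most
$$3^{t+1}\sum_{j\le t}\binom{2s}{j}\le3\Big(\frac{6\mathrm es}{t}\Big)^t\le3\binom st^6$$
descriptions, where we used $\binom st\ge(s/t)^t\ge2^t$. Guess one of them uniformly.

Let $W_A$ and $W_B$ be the guessed sets $W\cap A(S)$ and $W\cap B(S)$. For $i=1,2$, form $G_i$ from $G[V_i\cup W_A\cup W_B\cup\{a,b\}]$ by merging $W_A$ into $a$ and $W_B$ into $b$.

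Assume that the guesses are right. A path leaving $V_i$ must meet $W$, so the parts of $A(S)$ and $B(S)$ retained in $G_i$ are connected after merging. All neighbors of $S\cap V_i$ in $A(S)\cup B(S)$ are retained. Hence $S\cap V_i$ is a minimal $a$–$b$ separator of $G_i$, and its component of $a$ is $(A(S)\cap V_i)\cup\{a\}$.

Draw independent selectors $\pi_i$ for $G_i$ and $s_i$. If $U$ meets $W_A\cup\{a\}$, return an element of the intersection. Otherwise choose a side $i$ with probability $s_i/s$, independently for each $U$. Return $\pi_i((U\cap V_i)\setminus\{a,b\})$, or any element of $U$ if that set is empty.

Each $U_j$ that avoids $W_A\cup\{a\}$ meets $A(S)\cap V_i$ for some $i$. Fix such a side for each of these sets, and say that $q_i$ distinct sets get side $i$. Given right guesses, we succeed with probability at least
$$\prod_{i=1,2}(s_i/s)^{q_i}\,\theta_{s_i}s_i^{-q_i}\ge\theta_{s_1}\theta_{s_2}s^{-q}.$$
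This construction is chosen and guesses right with probability at least $1/\big(6s\binom st^6\big)\ge1/\big(6\binom st^7\big)$. Since $\theta_{s_1}\theta_{s_2}=\Lambda\theta_s\binom st^7$, Step 1 is complete.

*Step 2: Finding a separator to split along.* Take a maximal chain $W_1<\dots<W_\ell$ of separators, so that $\ell\le m$. Put $A_i=A(W_i)$, with $A_0=\emptyset$ and $A_i=V$ for $i>\ell$. Choose $j$ uniformly among the $\Lambda/6$ values $-1,0,\dots,\lfloor\log m\rfloor$.

If $j=-1$, let $\pi(U)$ be an element of the first nonempty set $U\cap A_i$. This succeeds for every $S$ in the chain, which suffices for these separators.

If $j\ge0$, consider the positive odd multiples $i$ of $2^j$. For each of them, draw $\pi_{W_i}$ as in Step 1, or let it be any selector if $i>\ell$. Given $U$, let $i(U)$ be the least such $i$ for which $U$ meets $A_{i+2^j}$. Set
$$\pi(U)=\pi_{W_{i(U)}}\big(U\cap A_{i(U)+2^j}\big).$$

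Let $S$ be outside the chain. By maximality, the indices of the members incomparable with $S$ form a nonempty interval. Let $i$ be the index in this interval that is divisible by the largest power $2^j$ of two. Then $i-2^j$ and $i+2^j$ lie outside the interval, so
$$A_{i-2^j}\subseteq A(S)\subseteq A_{i+2^j}.$$

This value of $j$ is chosen with probability $6/\Lambda$. In that case, each $U$ meeting $A(S)$ has $i(U)\le i$. If $i(U)<i$, then $\pi(U)\in A_{i-2^j}\subseteq A(S)$. If $i(U)=i$, then the set passed to $\pi_{W_i}$ still meets $A(S)$. Step 1 now gives the bound. ∎

Taking $p(v)=\pi(N(v))$ and $q=s$, we obtain the following.

**Corollary 17.** *For every $G,a,b$ and $s\ge1$, there is a random pointer function that anchors each minimal $a$–$b$ separator of size $s$ with probability at least $\Lambda^{-2s}s^{-8s}$.*

### 7.3 From Anchored Separators to Codes

**Lemma 18.** *Suppose that one pointer function anchors $M\ge1$ minimal $a$–$b$ separators of size $s\ge1$. Then $Q$ has a $(d,1,R)$-code with $\frac12\log M-2s\le d\le m$ and $R=2^s(d+1)$. Given the code, a partition of $V$ and of $[d]$, and a tree decomposition of $G$ of width $w$, codewords can be computed in time $(w+2)^{O(w)}2^{O(s)}m^{O(1)}$.*

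*Proof.* As in color-coding [3], partition $V$ at random into $V_1,\dots,V_s$. A given separator has one vertex in each class with probability $s!/s^s\ge\mathrm e^{-s}$. Fix a partition for which at least $M\mathrm e^{-s}$ anchored separators have this property. View them as a set of tuples $\mathcal F_s\subseteq V_1\times\dots\times V_s$.

For $i=s,\dots,1$, we define $d_i$ and a set $\mathcal F_{i-1}$ of prefixes of length $i-1$. Let $P_j$ be the set of prefixes whose number of extensions in $\mathcal F_i$ lies in $[2^j,2^{j+1})$. We have $\sum_j2^{j+1}|P_j|\ge|\mathcal F_i|$ and $\sum_{j\ge0}2^{-j-1}=1$. So some $j$ has $|P_j|\ge|\mathcal F_i|/4^{j+1}$. Set $d_i=j$ and $\mathcal F_{i-1}=P_j$.

Let $d=\sum_id_i$. Since $|\mathcal F_0|=1$, we get $4^{d+s}\ge M\mathrm e^{-s}$, which gives the lower bound on $d$. Also $2^d\le|\mathcal F_s|\le2^m$.

Partition $[d]$ into sets $J_i$ of sizes $d_i$. For each $v\in V_i$, independently, let $\varphi(v,1)$ be a uniform subset of $J_i$. Fix $x\subseteq[d]$, and build a tuple greedily. A prefix in $\mathcal F_{i-1}$ has at least $2^{d_i}$ extensions $v$ in $\mathcal F_i$. Each satisfies $\varphi(v,1)=x\cap J_i$ with probability $2^{-d_i}$, independently of the others and of earlier steps. So each step succeeds with probability at least $1/2$, and $x$ has a codeword with probability at least $2^{-s}$.

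With $R$ independent maps, $x$ lacks a codeword with probability at most $\mathrm e^{-d-1}<2^{-d}$. A union bound over $x$ gives the code.

To compute a codeword, try each $\rho$ and search for disjoint sets $A\ni a$, $B\ni b$, and $S$ with the following properties:

- $A$ and $B$ are connected, and $N(A)\cup N(B)\subseteq S$;
- each $v\in S$ has $p(v)\in A$ and a neighbor in $B$;
- $S$ has exactly one vertex $v$ in each $V_i$, and $\varphi_\rho(v,1)=x\cap J_i$.

This is standard dynamic programming on the decomposition. A table entry records which set each bag vertex belongs to, the connectivity patterns of $A$ and $B$, which bag vertices of $S$ already have a neighbor in $B$, and which classes $V_i$ have been used. There are $(w+2)^{O(w)}2^{O(s)}$ entries per node. ∎

*Proof of Theorem 13.* Write $u=|Q|$ and $k=k(Q)$. There are finitely many primal graphs for each value of $u$. We may therefore discard small queries and assume $k\ge2$. For the same reason, a quantity below that is unbounded on $\mathcal Q$ is unbounded on arbitrarily large queries.

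*Case 1: $s_{\max}\lfloor\log k\rfloor/\log u$ is unbounded on $\mathcal Q$.* Take a minimal separator $S$ of size $s_{\max}$, and let each $v\in S$ point into $A(S)$. Give each $v\in S$ its own set of $\lfloor\log k\rfloor$ coordinates, and let $\varphi_1(v,\cdot)$ map $[k]$ onto the subsets of this set. This is a code with $R=1$ and $d=s_{\max}\lfloor\log k\rfloor$. Its codewords can be read off directly.

*Case 2: $s_{\max}\log k=O(\log u)$ on $\mathcal Q$.* Under (a), we have $2^{s_{\max}}\le u^{O(1)}$. Under (b), we have $s_{\max}=O(\log u/\log\log u)$, so $s_{\max}!\le u^{O(1)}$. In both cases, the assumption on the weight implies that $|\Delta(Q)|$ is not polynomially bounded on $\mathcal Q$.

For a query with $|\Delta(Q)|>m^3$, choose $a,b$ and $s\ge1$ with at least $|\Delta(Q)|/m^3$ minimal $a$–$b$ separators of size $s$. Apply Lemma 15 under (a), and Corollary 17 under (b). By the bounds on $s_{\max}$, each of these separators is anchored with probability at least $u^{-O(1)}$. So one pointer function anchors at least $|\Delta(Q)|/u^{O(1)}$ of them.

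Lemma 18 gives a code with
$$d\ge\tfrac12\log|\Delta(Q)|-O(\log u)\qquad\text{and}\qquad R\le u^{O(1)}.$$
Hence $d/\log u$ is unbounded. By ignoring labels, we can view this as a code with $k$ hubs.

The advice consists of the query, the code, the two partitions, and an optimal tree decomposition of $G$. Its width $w$ is bounded under (a), and is $O(\log u/\log\log u)$ under (b) by Lemma 7(a). So codewords can be computed in time $u^{O(1)}$. None of the constants depends on $K$. ∎

## 8 Conclusion

For self-join-free CQs of bounded arity, the weighted number of minimal separators determines the number of states of alternating two-way automata up to a polynomial. It also separates linear from nearly quadratic monotone provenance, for classes of bounded treewidth at fixed $k$, and for classes of bounded clique number when a factor $2^{\mathrm{poly}(k)}$ is allowed. Under OVH\*, the same holds for evaluation time.

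Several questions remain open. We do not know whether bounded clique number is enough in Theorem 3. For its unconditional part, it would suffice to improve the probability in Corollary 17 to $2^{-O(s)}$. With self-joins, our conditions are sufficient but not necessary, since a query with many separators may be equivalent to a single atom. Finally, we allow any polynomial in the query size, so we do not characterize the classes that achieve the bilinear bound of [4].
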